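# Optimal Pooling Designs for Greedy Reconstruction from Pooled Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A uniformly random binary signal of length $n$ and weight $k=n^\theta$ is observed through parallel additive queries. The Maximum Neighborhood (MN) Algorithm of Gebhard, Hahn-Klimroth, Kaaser and Loick decodes it by one matrix-vector product and one sort. We ask how far such decoders can be improved when the pooling design is arbitrary, and we prove two sharp thresholds involving a constant $\kappa\approx6.177$.

First, for every fixed $\theta$ sufficiently close to $1$, exact reconstruction by correlation scores has threshold $\kappa k\ln n$. These scores include the MN-Algorithm on every design without multi-edges. Secondly, for every $1/2\le\theta<1$, finding a list of length between $2k$ and $k^{1+o(1)}$ that contains all one-entries has threshold $\kappa k\ln(n/k)$, even for arbitrary linear scores. The MN-Algorithm attains both thresholds on a sparse design. On its original design, we show that it needs $\sqrt e$ times as many queries as originally stated.

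## I. Introduction

In the binary pooled data problem, a signal $\sigma\in\{0,1\}^n$ is drawn uniformly among the vectors of weight $k=n^\theta$, where $0<\theta<1$. A query is a multiset of entries and reports how many one-entries it holds. All $m$ queries are fixed in advance. They form a *design* $A$ with $m$ rows, and the results are $y=A\sigma$.

Gebhard, Hahn-Klimroth, Kaaser and Loick [1] proposed a particularly simple decoder. Their MN-Algorithm gives entry $i$ the score
$$\sum_{t=1}^m\mathbf 1\{A_{ti}>0\}\,(y_t-k/2)$$
and outputs the $k$ entries of highest score. They run it on queries of $n/2$ entries drawn with replacement. We study two questions.

1. How many queries can a better design save?
2. Can further queries be saved by changing the scores as well?

### A. Linear Scores

A *linear score* has the form $s=By+b$. The real matrices $A,B$ and the vector $b$ are arbitrary, and may be random, but they are independent of $\sigma$.

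We call $s$ a *correlation score* if $BA$ is symmetric and positive semidefinite. This class contains the MN-Algorithm on every design without multi-edges. On any design, it also contains the score $A^\top y$, its versions with nonnegative query weights, and the ridge and minimum-norm least squares estimators.

A score achieves *exact reconstruction* if the one-entries occupy the top $k$ positions. It solves *Subset Select* with list size $K$ if they all lie in the top $K$ positions. This relaxation is due to Feige and Lellouche [3].

### B. Related Work

*Information-theoretic aspects.* Without multi-edges, $(2-o(1))\frac{1-\theta}{\theta}k$ parallel queries are necessary [2], and asymptotically this many suffice [1], [3]. Hahn-Klimroth and Müller [4] reach $O(k)$ queries in polynomial time with a multi-stage decoder. A lower bound of order $k\ln n$ must therefore use the form of the decoder.

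Garg, Kleinberg and Peng [9] prove a lower bound, nearly quadratic in $k$, for arbitrary linear encoders and decoders. It requires correctness on all sparse signals and does not apply to a random one.

*Algorithmic aspects.* The closest results are those of Feige and Lellouche [3]. On a Bernoulli$(1/2)$ design, their thresholding algorithms achieve exact reconstruction and Subset Select with list size $m$ from
$$2(1+\sqrt\theta)^2\,k\ln n\qquad\text{and}\qquad 2\Big(1+\sqrt{\tfrac{\theta}{1-\theta}}\Big)^2k\ln\frac nk \tag{1}$$
queries, respectively. Score decoders have also been analyzed under noise [5], [7], on doubly regular designs [6], and for real-valued sensing matrices [8], [10]. These guarantees do not identify the best design.

### C. Our Contributions

Let $z_0\approx4.9216$ be the root of $z\ln z=2z-2$ that exceeds $1$, and put
$$\kappa=\frac{z_0^2}{z_0-1}\approx6.177 .$$
The *layered design* consists of $\lfloor m/W\rfloor$ independent layers of $W=\lceil z_0k\rceil$ queries. In each layer, every entry independently joins one uniformly random query.

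**Theorem 1.** *There is an absolute constant $\theta_0<1$ such that the following holds for all $\theta_0\le\theta<1$ and $\varepsilon>0$.*

1. *If $m\ge(1+\varepsilon)\kappa k\ln n$, the MN-Algorithm on the layered design achieves exact reconstruction w.h.p.*
2. *If $m\le(1-\varepsilon)\kappa k\ln n$, every correlation score on every design fails at exact reconstruction w.h.p.*

For Subset Select, the range of $\theta$ is explicit and all linear scores are covered.

**Theorem 2.** *Let $1/2\le\theta<1$, $\varepsilon>0$ and $2k\le K\le k^{1+o(1)}$.*

1. *If $m\ge(1+\varepsilon)\kappa k\ln(n/k)$, the MN-Algorithm on the layered design solves Subset Select with list size $K$ w.h.p.*
2. *If $m\le(1-\varepsilon)\kappa k\ln(n/k)$, every linear score on every design fails at this task w.h.p.*

We also determine the threshold on the original design.

**Theorem 3.** *Let $0<\theta<1$, and use the design of [1] with $m=\lfloor Ck\ln n\rfloor$ for a constant $C>0$. Put $C^*=4(\sqrt e-1)(1+\sqrt\theta)^2$. W.h.p., the MN-Algorithm outputs $\sigma$ if $C>C^*$ and does not if $C<C^*$.*

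### D. Discussion

Theorem 1 of [1] asserts success for $C>C^*/\sqrt e$, so Theorem 3 corrects it. Corollary 6 of [1] compares the score of entry $j$ with a conditional mean that itself depends on $\sigma_j$. This dependence has the same order as the gap between the scores.

As $\theta\to1$, the coefficient of $k\ln n$ is about $10.38$ on the design of [1]. It is $8$ in (1), and $6.177$ on the layered design. For Subset Select with $\theta\ge1/2$, the coefficient in (1) is at least $8$ and diverges as $\theta\to1$, whereas the optimal one is always $\kappa$. The optimal pools are so small that about four in five queries return zero.

Theorem 1 has two limitations. Our proof gives a value of $\theta_0$ extremely close to $1$, which we have not computed. Moreover, its lower bound does not cover the MN-Algorithm on arbitrary multigraphs, where $BA$ need not be symmetric. Some restriction on $\theta$ is necessary in Theorems 1 and 2, because the bounds (1) are smaller than ours for $\theta<0.573$ and $\theta<0.364$, respectively.

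Several ingredients are classical. The layered design is the hashing scheme of the Count-Min sketch [11]. We use the number of queries through a trace bound, as in Welch's inequality [12]. Lemma 7 is a soft-covering statement in the spirit of Wyner [13]. Our use of Schur products follows the theory of spherical codes [14], and Lemma 5 rests on the standard influence bound for halfspaces [15].

## II. Model and Notation

Let $S$ be the support of $\sigma$. For the lower bounds we condition on $A,B,b$. Then
$$s_i=b_i+\sum_{j\in S}M_{ij},\qquad M=BA,\qquad \operatorname{rank}M\le m .$$
An *intruder* is an entry $l\notin S$ with $s_l\ge\min_{i\in S}s_i$. Exact reconstruction means that there is no intruder, and Subset Select allows $K-k$ of them. Breaking ties by a fixed order amounts to perturbing $b$, so it is covered too.

For $i\ne l$ let $\phi^{il}_j=M_{ij}-M_{lj}$ and $d_{il}=\phi^{il}_i-\phi^{il}_l$. We omit the indices $il$ when they are clear. We write $t_\pm=\max(\pm t,0)$ and apply functions to vectors coordinatewise. "W.h.p." means with probability $1-o(1)$.

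Define $H(t)=t\ln t-t+1$ and
$$\omega(z)=\begin{cases}(1+z/4)^2,&|z|\le4,\\ z_+,&|z|>4,\end{cases}\qquad h(z)=H(\omega(z)).$$
The constant $\kappa$ enters through the next lemma, which is proved in the appendix.

**Lemma 4.** *We have $H(z_0)=z_0^2/\kappa$. For all real $z$,*
$$\omega(z)-\omega(-z)=z,\qquad|\omega(z)-1|\le|z|,\qquad|\omega(z)-1-z/2|\le z^2/16 .$$
*Moreover, there is an absolute constant $c>0$ with*
$$\kappa\,h(z)\le z^2\big(1-c\,\mathbf 1\{z\notin[4.8,5]\}\big).\tag{2}$$

## III. The MN-Algorithm on Two Designs

*Proof of part 1 of Theorems 1 and 2.* Every entry lies in $\Delta=\lfloor m/W\rfloor$ queries. The algorithm therefore ranks entries by the sum of their query results, which is distributed as
$$\Delta\sigma_i+\mathrm{Bin}(\Delta(k-\sigma_i),1/W).$$
Every one-entry reaches at least $\Delta$. For a zero-entry the mean is at most $\Delta/z_0$. By the Chernoff bound, it reaches $\Delta$ with probability at most
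$$\exp\big(-\Delta H(z_0)/z_0\big)=\exp\big(-(1+o(1))\,m/(\kappa k)\big).$$
So the expected number of intruders is $o(1)$ in Theorem 1 and $o(k)$ in Theorem 2. Markov's inequality finishes the proof. ∎

*Remark.* With $W=\lfloor k/\ln n\rfloor$ instead, a deviation by $\tau\Delta$ has probability at most $2\exp(-(1+o(1))\tau^2m/(2k))$. Take $\tau=1/(1+\sqrt\theta)$ for zero-entries and $1-\tau$ for one-entries. This shows that the MN-Algorithm also attains the first bound in (1) without multi-edges.

*Proof of Theorem 3.* Fix $\sigma$ and let $q=\mathbb P(A_{ti}>0)\to1-e^{-1/2}$. Subtracting $q\sum_t(y_t-k/2)$ from all scores preserves their order. The score of $i$ becomes $\sum_tZ_{ti}$, where
$$Z_{ti}=(\mathbf 1\{A_{ti}>0\}-q)(y_t-k/2).$$

The covariance of $\mathbf 1\{A_{ti}>0\}$ with $A_{ti}$ is $(1-q)/2$. Since the query size is fixed, its covariance with any other $A_{tj}$ is $-(1-q)/(2n-2)$. Hence the mean scores of one-entries and zero-entries differ by $(1+o(1))(1-q)m/2$.

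Let $v=\operatorname{Var}y_t\sim k/2$. Given $A_{ti}$ and $A_{tj}$, the remaining part of $y_t$ is binomial, so
$$\mathbb E[(y_t-k/2)^2\mid A_{ti},A_{tj}]=v+O\big((1+A_{ti}+A_{tj})^2\big).$$
The indicators of $A_{ti}>0$ and $A_{tj}>0$ have covariance $O(1/n)$ for $i\ne j$. Thus $\operatorname{Var}Z_{ti}=q(1-q)v+O(1)$ and $\operatorname{Cov}(Z_{ti},Z_{tj})=O(1)$. Also, $\mathbb E\exp(|Z_{ti}|/\sqrt k)=O(1)$. Since the queries are independent, Taylor expansion shows that the standardized scores $G_i$ satisfy
$$\ln\mathbb E\,e^{aG_i+a'G_j}=(a^2+a'^2)/2+o(1)\qquad\text{for } i\ne j,\ \ a,a'=O(\sqrt{\ln n}).\tag{3}$$

We claim that the maximum of any $N=n^{\Omega(1)}$ of the $G_i$ is $(1+o(1))\sqrt{2\ln N}$ w.h.p. The upper bound follows from (3) and a union bound. For the lower bound, fix a small $\tau>0$, let $a=(1-\tau)\sqrt{2\ln N}$, and put
$$U_i=e^{aG_i-a^2/2}\,\mathbf 1\{|G_i-a|\le\tau a/2\}.$$
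Applying (3) at $a$ and $a\pm1$ gives $\mathbb EU_i=1+o(1)$. Furthermore, $\mathbb EU_iU_j\le1+o(1)$ for $i\neq j$, and $U_i=o(N)$. By Chebyshev's inequality some $U_i$ is positive w.h.p., which proves the claim. The same argument applies to $-G_i$.

The outcome is therefore decided by whether the standardized gap $\sqrt{(1-q)m/(2qk)}$ exceeds $\sqrt{2\ln n}+\sqrt{2\ln k}$. This is the case precisely above $C=\frac{4q}{1-q}(1+\sqrt\theta)^2$, which tends to $C^*$. ∎

## IV. Switches and Tilts

*Outline.* We exchange a one-entry $i$ with a zero-entry $l$, and we cancel the effect on the query results by changing the density of the other one-entries. If $m$ is small, this change is cheap enough to be invisible when $i$ and $l$ are random. The scores then cannot order $i$ and $l$ correctly in both signals.

Throughout this section, $L=\ln n$ and $k\sim n^{1-\eta}$ for a constant $0<\eta<10^{-4}$. We fix constants $0<\epsilon<0.1$ and $0\le\lambda\le1-8\eta$. *Success* means that there are at most $E$ intruders, where $0\le E\le n^{\lambda+o(1)}$.

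**We assume that success has probability at least $\delta-o(1)$ along a subsequence, for a constant $\delta>0$.** We work along this subsequence and derive constraints on $M$.

### A. Switches

A *switch* is a pair of disjoint sets $B^+,B^-$ of equal size, with *heads* $i\in B^+$ and $l\in B^-$. It is *reversed* if
$$Y:=\sum_{j\in B^+}\phi^{il}_j-\sum_{j\in B^-}\phi^{il}_j\le0 .$$
Suppose that $S$ contains one side and avoids the other. The switch is *misordered* if the absent head scores at least as much as the present one. In that case the absent head is an intruder.**Lemma 5.** *Take $w$ disjoint reversed switches and fix $S$ outside them. Choose their sides independently and uniformly. With probability at least $1-8/\sqrt w$, at least $w/4$ switches are misordered.*

*Proof.* Let $\xi\in\{\pm1\}^w$ record the sides. The score difference of the heads of switch $\alpha$ is $G_\alpha+\xi_\alpha Y_\alpha/2$, where $G_\alpha$ is affine in the other signs. Let $f_\alpha=\operatorname{sign}G_\alpha\in\{\pm1\}$. Since $Y_\alpha\le0$, a switch that is not misordered has $\xi_\alpha f_\alpha=1$.

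Write $\partial_\beta f$ for the coefficient of $\xi_\beta$ in $f$. As $f_\alpha$ is monotone in each variable, for $\alpha\neq\beta$ we have
$$\mathbb E[\xi_\alpha f_\alpha\xi_\beta f_\beta]=\mathbb E[\partial_\beta f_\alpha\,\partial_\alpha f_\beta]\le\mathbb E|\partial_\beta f_\alpha|=|\mathbb E[\xi_\beta f_\alpha]| .$$
By Bessel's inequality, the right side sums over $\beta$ to at most $\sqrt w$. Hence $\mathbb E(\sum_\alpha\xi_\alpha f_\alpha)^2\le2w^{3/2}$. If fewer than $w/4$ switches are misordered, the sum exceeds $w/2$. Now apply Markov's inequality. ∎

**Lemma 6.** *After deleting $o(k)$ entries and adjusting $b$ and $k$, we may assume that*
$$|\phi^{il}_j-\phi^{il}_{j'}|<d_{il}\qquad\text{for all distinct } i,l,j,j'.\tag{4}$$

*Proof.* A violation of (4) gives a reversed switch with sides $\{i,j\}$ and $\{l,j'\}$, after exchanging $j$ and $j'$ if necessary. Take a maximal disjoint family of such switches.

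Suppose that it has at least $n^{1-2\eta}$ members. Call a member *active* if $S$ meets it in exactly one of its two sides. One member is active with probability $\sim2n^{-2\eta}$, and two are active with probability $\sim4n^{-4\eta}$. By Chebyshev's inequality, at least $n^{1-4\eta}\gg E$ members are active w.h.p. Given the active members and the rest of $S$, their sides are uniform. Lemma 5 then contradicts our assumption.

So the family covers $o(k)$ entries. Condition on the values of these entries that maximize the success probability, delete the entries, and absorb their contribution into $b$. This creates no intruders, and it preserves the rank bound and positive semidefiniteness. ∎

### B. Tilts

Split the entries into $V$ and $F$ with $|V|=\lfloor n/2\rfloor$, and put
$$p_0=\frac{(1-\epsilon)k}{|V|},\qquad p=\frac{p_0}{1+\epsilon}=\Theta(n^{-\eta}).$$
The *completion* of a set $X\subseteq V$ with $|X|\le k$ adds a uniformly random $(k-|X|)$-subset of $F$. Let $X$ contain each entry of $V$ independently with probability $p_0$. Then $|X|\le k$ w.h.p., and for a random split the completion is a uniform $k$-set. We fix a split for which the completion succeeds with probability at least $\delta-o(1)$.

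For $f\in\mathbb R^V$ write
$$\langle f\rangle=\frac pL\sum_{j\in V}f_j,\qquad \operatorname{avg}f=\frac1{|V|}\sum_{j\in V}f_j .$$
Let $P$ be the orthogonal projection of $\mathbb R^V$ onto the span of the all-one vector and the rows of $M$ restricted to $V$. Define vectors $z_i$ and $x=x^{il}$ by
$$z_{ij}=\frac{(1+\epsilon)P_{ij}}{p},\qquad x_j=\frac{L(\phi_j-\bar\phi)}{d},$$
where $\bar\phi$ is the mean of $\phi=\phi^{il}$ over $F$. By (4), $|x_j|\le L$ for $j\ne i,l$. Since $Px=x$,
$$\langle x(z_i-z_l)\rangle=1+\epsilon.\tag{5}$$
We also have $\langle z_i^2\rangle=(1+\epsilon)^2P_{ii}/(pL)$ and $\operatorname{tr}P\le m+1$. Thus, for any constant $\ell>0$,
$$m\le(1-6\epsilon+o(1))\,\kappa\ell kL\quad\Longrightarrow\quad\frac1{|V|}\sum_{i\in V}\langle z_i^2\rangle\le(1-\epsilon)\kappa\ell.\tag{6}$$

Call $i$ *light* if $\langle z_i^2\rangle\le7$. In that case $P_{ii}=O(pL)$ and $\|z_i\|_2=O(\sqrt{L/p})$.

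A *tilt* is a nonnegative vector $u\in\mathbb R^V$ together with one or two light *anchors*. We require that some combination $\hat u=\sum_ec_ez_e$ over the anchors, with $|c_e|\le1$, satisfies
$$|u-1|\le L^2|\hat u|,\qquad|u-1-\hat u|\le L^5\hat u^2.\tag{7}$$
The *cost* of the tilt is $\langle H(u)\rangle$. A tilt may also *force* one of its anchors. To *apply* it, we add $p(u-1)$ to the vector of inclusion probabilities and insert the forced anchor, if any, into the resulting set. By Lemma 4, $\omega(\pm z_i)$ is a tilt of cost at most $\langle z_i^2\rangle/\kappa$ for every light $i$.

Two distinct entries $e,e'$ are *distant* if $|P_{ee'}|\le p^2$ and $\sum_jP_{ej}^2P_{e'j}^2\le p^5$. Both $P_{ee'}^2$ and $\sum_jP_{ej}^2P_{e'j}^2$ sum over $e'$ to at most $1$. So each entry is distant from all but $O(n^{5\eta})$ others.

Two tilts are *distant* if every anchor of one is distant from every anchor of the other. Then
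$$\sum_j\hat u_j\hat u'_j=O(1),\qquad\sum_j(\hat u_j\hat u'_j)^2=O(p),\qquad\hat u'_e=O(p)\ \text{ for each anchor $e$ of $u$}.\tag{8}$$
Among pairwise distant tilts, at most one therefore has $|u_j-1|>p^{1/5}$ at any given $j$. Applying $O(1)$ such tilts to $p_0$ gives probabilities $\pi_j$ with
$$\epsilon p/2\le\pi_j=o(1).\tag{9}$$

Call $u,u'$ *separated* if, in one of the two orders, $\langle\mathbf 1\{u\ge4,\ u'\le2\}\rangle\ge0.01$. A family of $\Omega(n)$ tilts with disjoint anchor sets is *admissible* if one of the following holds.

- **(a)** All costs are at most $1-7\eta$.
- **(b)** All costs are at most $1-\epsilon/2$, no tilt forces an anchor, and the tilts are pairwise separated.

Condition (b) allows costs arbitrarily close to $1$ while $\eta$ stays fixed. This is what produces the full factor $\ln n$ in Theorem 1. The next lemma is proved in the appendix.

**Lemma 7.** *Let $\mu$ be the product measure whose probabilities $\pi$ arise from $O(1)$ pairwise distant tilts. From an admissible family, discard the $o(n)$ tilts that are not distant from these. Let $\mu^u$ be the law obtained by applying a remaining tilt $u$ as well.*

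1. *The average of the $\mu^u$ has total variation distance $o(1)$ from $\mu$.*
2. *If $u$ forces no anchor, then $d\mu^u/d\mu\le n^{\langle H(u)\rangle+o(1)}$ w.h.p. under $\mu^u$.*

*Both estimates are uniform once the implied constants are fixed.*

### C. From Tilts to Switches

A *plan* is a random experiment with one or two steps. Each step selects uniformly one of $\Omega(n)$ options, which may depend on the previous step. An option is a pair of tilts $(u^+,u^-)$ with the same anchors. In each step, the tilts $u^+$ must form an admissible family, and so must the tilts $u^-$.

Exactly one selected $+$ tilt forces an entry, called $i$. Exactly one selected $-$ tilt forces an entry $l\ne i$. The *drift* $D$ is the sum of $u^--u^+$ over the steps.

The *standard experiment* on a set $I$ of light entries has two steps.

1. Draw $l\in I$ and take $(\omega(z_l),\omega(-z_l))$, where the second tilt forces $l$.
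2. Draw $i\in I\setminus\{l\}$ and take $(\omega(-z_i),\omega(z_i))$, where the first tilt forces $i$.

Its drift is $z_i-z_l$. If its families are admissible, we call it the *standard plan*.

**Proposition 8.** *Let $E=0$ and let $c'>0$ be a constant. There is no plan in which every outcome satisfies one of the following conditions, where $x=x^{il}$.*

- **(A)** $\langle xD\rangle\ge1+c'$.
- **(B)** $\langle xD\rangle\ge0$, *and some vector $0\le\zeta\le2/L$ has $\zeta_i=\zeta_l=0$, $\langle\zeta^2\rangle\le L^5$ and $\langle\zeta x^2\rangle\ge L^{3/2}$.*

*For general $E$, there is no standard plan whose costs are all at most $1-\lambda-7\eta$.*

*Proof.* Suppose that such a plan exists. By (5), a standard plan satisfies (A). In case (A) we put $\zeta=0$. Fix a large constant $w$ and run the plan $w$ times independently. W.h.p. the tilts from different steps are distant.

*Step 1: each signal is typical.* For $\xi\in\{\pm\}^w$, apply the tilts of sign $\xi_\alpha$ from each run $\alpha$, and let $S^\xi$ be the completion. Remove the tilts one at a time, in reverse order, using Lemma 7. Inserting the earlier forced anchors does not increase total variation distance. Thus
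$$\mathbb P(S^\xi\text{ succeeds})\ge\delta-o(1).\tag{10}$$
Call $i_\alpha,l_\alpha$ the heads of run $\alpha$. We also have
$$\mathbb P(S^\xi\text{ succeeds and some head is an intruder})=o(1).\tag{11}$$
This is trivial for $E=0$. Otherwise the plan is standard, and a head that is not forced is the anchor of a tilt that forces nothing. Expose this tilt last. Without it, the probability that the signal succeeds and the random anchor is an intruder is $O(E/n)$. By Lemma 7, the tilt raises this to at most $n^{1-\lambda-7\eta+o(1)}E/n+o(1)=o(1)$.

*Step 2: removing the drift at the heads.* In each run, choose $g$ supported on $\{i,l\}$ such that $g-Pg$ agrees with $D$ on $\{i,l\}$. The corresponding $2\times2$ block of $P$ is $O(pL)$, so $g$ exists. By (7), $\|g\|_2=O(L^3)$.

Replace $D$ by $D-g+Pg$, changing only the probabilities on the $-$ side. Now $D_i=D_l=0$, and $\langle xD\rangle$ is unchanged because $Px=x$. At $i$ and $l$, the new probabilities equal those of the $+$ side. Elsewhere they move by $o(p)$. So they stay above $\epsilon p/3$, and the $\chi^2$-distance to the old product measure is $O(pL^6)=o(1)$. Hence (10) and (11) persist. Let $\pi^\xi$ denote the new probabilities.

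*Step 3: coupling the signals.* Independently for each $j\in V$, put $j$ into at most one of the sets $T_\alpha^+$, $T_\alpha^-$ ($1\le\alpha\le w$) and $R$. The respective probabilities are
$$p\big((D_{\alpha j})_-+\zeta_{\alpha j}\big),\qquad p\big((D_{\alpha j})_++\zeta_{\alpha j}\big),\qquad\min_\xi\pi^\xi_j-p\sum_\alpha\zeta_{\alpha j}.$$
They are nonnegative and have sum $o(1)$. For every $\xi$, the set $R\cup\bigcup_\alpha T_\alpha^{\xi_\alpha}$ has the product law $\pi^\xi$.

Let $T$ be the union of all $T_\alpha^\pm$. By Cauchy–Schwarz, $\mathbb E|T|\le\sqrt{pn}\,L^{O(1)}=o(\sqrt n)$. W.h.p. no head lies in $R\cup T$, and $|R|+|T|+w\le k$.

Choose a uniformly random injection $f:T\to F$, and a uniformly random set $R'\subseteq F\setminus f(T)$ of size $k-w-|R|-|T|$. The sets
$$B_\alpha^+=\{i_\alpha\}\cup T_\alpha^+\cup f(T_\alpha^-),\qquad B_\alpha^-=\{l_\alpha\}\cup T_\alpha^-\cup f(T_\alpha^+)$$
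form disjoint switches. By symmetry within $F$, we may take $S^\xi=R\cup R'\cup\bigcup_\alpha B_\alpha^{\xi_\alpha}$, up to an event of probability $o(1)$.

*Step 4: many switches are reversed.* We may pretend that the pairs $(T_\alpha^+,T_\alpha^-)$ are sampled independently for different $\alpha$. This changes their law by
$$O\Big(p^2\sum_{\alpha,j}(D_{\alpha j}^2+\zeta_{\alpha j}^2)\Big)=o(1).$$
Since $|T|=o(\sqrt n)$ w.h.p., we may also pretend that the values of $f$ are independent.

Given the outcome of one run, $Y-d$ is then a sum of independent terms. Each is $0$ or $\pm(\phi_j-\phi_{f(j)})$, and by (4) has absolute value at most $d$. Furthermore,
$$\mathbb EY=d(1-\langle xD\rangle)\le d,\qquad\operatorname{Var}Y\ge d^2\langle\zeta x^2\rangle/L .$$
If $\operatorname{Var}Y\ge C_0d^2$ for a large absolute constant $C_0$, the Berry–Esseen theorem gives $\mathbb P(Y\le0)\ge1/3$. This covers case (B). Otherwise (A) holds, and Cantelli's inequality gives $\mathbb P(Y\le0)\ge c'^2/(C_0+c'^2)$.

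So the switches are independently reversed, each with a probability bounded below independently of $w$. For large $w$ and uniform $\xi$, Lemma 5 shows that some head is an intruder with probability at least $1-\delta/2$. This contradicts (10) and (11). ∎

## V. Lower Bounds for All Designs

### A. Subset Select

*Proof of part 2 of Theorem 2.* Write $n_0$ for the original length. Suppose that the score succeeds with probability at least $\delta$ along a subsequence. Choose small $\epsilon,\eta$ in terms of $\varepsilon,\theta$, and put $n=\lceil k^{1/(1-\eta)}\rceil\le n_0$.

Restrict the instance to a uniformly random $n$-set $U\supseteq S$. Each intruder survives with probability at most $n/n_0$. By Markov's inequality, with probability at least $\delta-o(1)$ at most $E=n^{1+\eta}k/n_0$ intruders remain. Given $U$, the set $S$ is a uniform $k$-subset of $U$, so we may fix $U$.

We have $E=n^{\lambda+o(1)}$, where
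$$1-\lambda=(1-\eta)\frac{1-\theta}{\theta}-\eta .$$
Since $\theta\ge1/2$ and $\eta$ is small, $0\le\lambda\le1-8\eta$, and Section IV applies. Put $\ell=1-\lambda-7\eta$, so that $\ell L=\ln(n_0/k)-8\eta L+o(L)$. For small $\epsilon$ and $\eta$, the hypothesis of (6) holds. Hence $\Omega(n)$ entries satisfy $\langle z_i^2\rangle\le\kappa\ell$. By (2), the standard experiment on them is a plan with all costs at most $\ell$. This contradicts Proposition 8. ∎

### B. Exact Reconstruction

*Outline.* To obtain the full factor $\ln n$, two kinds of design must be excluded.

In the first, many entries have nearly the same tilt, so their errors coincide and a union bound overcounts them. We show that such entries could not be distinguished from each other.

In the second, the entries lower each other's scores. Most errors would then fall on the $k$ one-entries rather than on the $n-k$ zero-entries. Lemma 10 shows that every improvement on $\kappa k\ln n$ must be of this kind, and a Schur product rules it out for correlation scores.

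Let $\gamma>0$ be a sufficiently small absolute constant. Put $\theta_0=1-\gamma^2/14$ and $\eta=1-\theta\le\gamma^2/14$. Constants in $O(\gamma^a)$ are absolute.

Suppose that part 2 of Theorem 1 fails. Section IV applies with $E=\lambda=0$ and any small $\epsilon\le\varepsilon/6$. Writing $\Lambda_i=\langle z_i^2\rangle/\kappa$, we obtain from (6) that
$$\sum_{i\in V}\Lambda_i\le(1-\epsilon)|V|.\tag{12}$$
Assign each $i\in V$ to the first of the following classes that it fits.

- $\mathcal H$: $\Lambda_i>1+\gamma$.
- $\mathcal N$: $\langle h(-z_i)\rangle>1-7\eta$.
- $\mathcal P$: $\langle h(z_i)\rangle>1-\epsilon/2$.
- $\mathcal D$: all remaining entries.

Outside $\mathcal H$ we have $\langle z_i^2\rangle\le6.2$, so these entries are light.

**Lemma 9.** $|\mathcal D|=o(n)$.

*Proof.* Suppose that $|\mathcal D|=\Omega(n)$, passing to subsequences as needed. For $i\in\mathcal D$, the tilt $\omega(-z_i)$ costs at most $1-7\eta$. If the same holds for $\omega(z_i)$ on $\Omega(n)$ of these entries, the standard plan contradicts Proposition 8.

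Hence $\Omega(n)$ entries of $\mathcal D$ satisfy $\langle h(z_i)\rangle>1-7\eta$. For them let $J_i=\{j:z_{ij}\in[4.8,5]\}$. By (2),
$$\langle z_i^2\,\mathbf 1_{V\setminus J_i}\rangle=O(\gamma).$$
Also $\langle\mathbf 1_{J_i}\rangle\le6.2/4.8^2<0.27$.

Consider two such entries $i,l$ whose tilts $\omega(z_i),\omega(z_l)$ are not separated. Since $\omega(z)<2$ for $z\le1$, we get $\langle\mathbf 1_{J_i\triangle J_l}\rangle\le0.02+O(\gamma)$. Therefore
$$\langle(z_i-z_l)^2\rangle\le25\cdot0.02+0.2^2\cdot0.27+O(\sqrt\gamma)<1 .$$

Take a maximal matching of these pairs. If it has $\Omega(n)$ members, draw a member $(i,l)$ and use the option $(\omega(z_l-z_i),\omega(z_i-z_l))$, forcing $i$ and $l$ respectively. This is a one-step plan with costs below $1/\kappa$ and drift $z_i-z_l$.

Otherwise, $\Omega(n)$ unmatched entries have pairwise separated tilts $\omega(z_i)$. The standard experiment on them is a plan, by (a) for the forcing tilts and by (b) for the others. In both cases (5) contradicts Proposition 8. ∎

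Let $N_i=\{j:z_{ij}\in[-5,-4.8]\}$. Note that $j\in N_i$ if and only if $i\in N_j$. For $i\in\mathcal N$, inequality (2) gives $\Lambda_i\ge1-7\eta$ and $\langle z_i^2\mathbf 1_{V\setminus N_i}\rangle=O(\gamma)$. Consequently,
$$\langle(z_i)_+^2\rangle=O(\gamma),\qquad\langle|z_i|\rangle\ge1,\qquad\langle\mathbf 1_{N_i}\rangle\le0.27 .\tag{13}$$

**Lemma 10.** *We have $|\mathcal N|=\Omega(n)$ and $\sum_{i\in\mathcal N}\langle\mathbf 1_{N_i\cap\mathcal N}\rangle\ge0.24\,|\mathcal N|$.*

*Proof.* Write $\Lambda_i(J)=\langle z_i^2\mathbf 1_J\rangle/\kappa$. By (2) and the definition of the classes,
$$\Lambda_i\ge\begin{cases}1+\frac\gamma2\Lambda_i(N_i),&i\in\mathcal H,\\[2pt] 1-\frac\epsilon2+c\,\Lambda_i(N_i),&i\in\mathcal P,\\[2pt] 1-7\eta+c\,\Lambda_i(V\setminus N_i),&i\in\mathcal N.\end{cases}$$
Put $Q=\sum_{i\in\mathcal N}\Lambda_i(V\setminus N_i)+\sum_{i\notin\mathcal N}\Lambda_i(N_i)$. Summing, and using (12), Lemma 9 and $\gamma/2\le c$, we find
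$$\tfrac\epsilon2|V|+\tfrac\gamma2Q\le7\eta|\mathcal N|+o(n).$$
Thus $|\mathcal N|=\Omega(n)$ and $Q\le\gamma|\mathcal N|$. Since $z_{ij}=z_{ji}$,
$$\sum_{i\in\mathcal N}\Lambda_i(N_i\cap\mathcal N)\ge\sum_{i\in\mathcal N}\Lambda_i-Q\ge(1-2\gamma)|\mathcal N| .$$
The claim follows because $z_{ij}^2\le25$ on $N_i$ and $\kappa/25>0.247$. ∎

We next transfer this information from $P$ to the scores. Call an ordered pair $(i,l)$ of distinct entries of $\mathcal N$ *dominant* if $\langle x^{il}z_i\rangle\ge1/2$. By (5) and $x^{li}=-x^{il}$, every pair is dominant in at least one order. Let $\tilde x$ be $x^{il}$ with coordinates $i$ and $l$ set to zero.

**Lemma 11.** *All but $o(n^2)$ dominant pairs satisfy the following three conditions.*

- **(i)** $\langle|z_i|\rangle\operatorname{avg}\tilde x^2\le L^{-1/2}$.
- **(ii)** $\langle(z_i)_+\,\tilde x^2\rangle\le2\cdot10^{-4}$.
- **(iii)** $\langle\mathbf 1_{N_i}\mathbf 1\{\tilde x>-0.05\}\rangle\le0.05$.

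*Proof.* Otherwise there are $\Omega(n)$ entries $l$, each belonging to $\Omega(n)$ violating dominant pairs $(i,l)$. We build a plan that draws such an $l$ and then such an $i$.

Let $\rho=1-10^{-5}$. Start from the standard options, with $z_l,z_i$ replaced by $\rho z_l,\rho z_i$. Their costs are at most $\rho^2(1+\gamma)\le1-10^{-5}$, and $\langle xD\rangle=\rho(1+\epsilon)$. We modify only the option of $i$. Write $z=z_i$.

*Case 1.* For $j\ne i,l$ put
$$\zeta_j=L^2\big(\operatorname{avg}|z|+z_j\mathbf 1\{0<z_j\le L^{-3}\}\big),$$
and put $\zeta_i=\zeta_l=0$. Since $\operatorname{avg}|z|=O(\sqrt{L/k})$, we have $\zeta\le2/L$. Also $\langle\zeta^2\rangle\le4L^4\langle z^2\rangle\le L^5$. If $\langle\zeta x^2\rangle\ge L^{3/2}$, condition (B) holds without any modification.

In the other two cases $\langle\zeta x^2\rangle<L^{3/2}$. Then (i) holds, and the coordinates with $z_j\le L^{-3}$ contribute $o(1)$ to (ii).

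*Case 2: (ii) fails.* Let $J=\{j\ne i,l:z_j>L^{-3}\}$ and $Z=\langle zx^2\mathbf 1_J\rangle$, so that $Z\ge10^{-4}$. Put $g=10^{-4}Z^{-1}zx\mathbf 1_J$, and use the option
$$\big(\omega(-\rho z)+g_-,\ \ \omega(\rho z)+g_+\big).$$
These vectors satisfy (7), because $|g|\le Lz\le L^4z^2$ on $J$. The modification adds $10^{-4}$ to $\langle xD\rangle$, so (A) holds.

To bound the costs, use $H(1+t)=O(\min(t^2,|t|^{4/3}))$. The coordinates in $J$ then cost $O(\langle z_+^2\rangle+\langle|g|^{4/3}\rangle)$. Hölder's inequality and (13) give
$$\langle|g|^{4/3}\rangle\le(10^{-4}/Z)^{4/3}\,Z^{2/3}\,\langle z_+^2\rangle^{1/3}=O(\gamma^{1/3}).$$
Both costs are therefore at most $1-10^{-5}+O(\gamma^{1/3})\le1-7\eta$.

*Case 3: (iii) fails.* Choose $J\subseteq N_i\setminus\{i,l\}$ with $x>-0.05$ on $J$ and $0.049\le\langle\mathbf 1_J\rangle\le0.051$. Put $z'=1.05\,z\mathbf 1_{V\setminus J}$ and use $(\omega(-z'),\omega(z'))$. These vectors satisfy (7) with $\hat u=\mp0.525\,z$. Their costs are at most
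$$1.05^2\,(6.2-4.8^2\cdot0.049)/\kappa<0.91 .$$
On $J$ we have $xz\le0.25$. Dominance now gives (A):
$$\langle xD\rangle=\rho(1+\epsilon)+(1.05-\rho)\langle xz\rangle-1.05\langle xz\mathbf 1_J\rangle\ge\rho+0.025-0.014>1.01 .$$

All families satisfy (a), and every outcome satisfies (A) or (B). This contradicts Proposition 8. ∎

So far the argument applies to every linear score. Only the last step uses that $M$ is positive semidefinite.

*Proof of part 2 of Theorem 1.* Call $l$ a *partner* of $i$ if $(i,l)$ is dominant and satisfies (i)–(iii). Let $\mathcal N'$ consist of the entries of $\mathcal N$ with at least $|\mathcal N|/1000$ partners.

In a tournament, at most $2t+1$ vertices have out-degree at most $t$. Taking $t=|\mathcal N|/500$ and using Lemma 11, we get $|\mathcal N\setminus\mathcal N'|\le0.005|\mathcal N|$. Lemma 10 and (13) then yield
$$\sum_{i\in\mathcal N'}\langle\mathbf 1_{N_i\cap\mathcal N'}\rangle\ge0.23\,|\mathcal N'|.\tag{14}$$

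For each $i\in\mathcal N'$, choose a partner $l(i)$ independently and uniformly, and write $x^i=x^{i\,l(i)}$. Represent $M_{ij}=a_i\cdot a_j$, so that $d_{il}=\|a_i-a_l\|^2$. Define
$$r_{ij}=L\,\frac{(a_i-a_{l(i)})\cdot(a_j-a_{l(j)})}{\|a_i-a_{l(i)}\|\,\|a_j-a_{l(j)}\|}.$$
Both $(z_{ij})$ and $(r_{ij})$ are positive semidefinite. By the Schur product theorem, so is $(z_{ij}r_{ij}^2)$. Hence
$$\frac{p}{L|\mathcal N'|}\sum_{i,j\in\mathcal N'}z_{ij}\,\mathbb E\,r_{ij}^2\ge0.\tag{15}$$
We show that the left side is negative.

Since $|r_{ij}|\le L$, the diagonal contributes $O(pL^2)=o(1)$. For $i\ne j$, the entries $i,j,l(i),l(j)$ fail to be distinct with probability $O(1/n)$. These events contribute $o(1)$, as $\langle|z_i|\rangle=O(\sqrt n)$. In all other cases,
$$r_{ij}^2=X_{ij}X_{ji},\qquad\text{where } X_{ij}=\tilde x^i_j-\tilde x^i_{l(j)} .$$
The partner $l(j)$ takes each value with probability $O(1/n)$. So (i) gives
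$$\mathbb E\big(\tilde x^i_{l(j)}\big)^2=o\big(1/\langle|z_i|\rangle\big).\tag{16}$$

For the terms with $z_{ij}>0$, use $X_{ij}X_{ji}\le(X_{ij}^2+X_{ji}^2)/2$ and $X_{ij}^2\le2(\tilde x^i_j)^2+2(\tilde x^i_{l(j)})^2$. By symmetry, (ii) and (16), these terms contribute at most $4\cdot10^{-4}+o(1)$ to (15).

All remaining terms are nonpositive. Give each pair $(i,j)$ the weight $p/(L|\mathcal N'|)$. By (14) and (iii), the pairs with $j\in N_i$, $\tilde x^i_j\le-0.05$ and $\tilde x^j_i\le-0.05$ have total weight at least $0.13$. By (13) and (16), all of them except for an expected weight $o(1)$ satisfy $X_{ij},X_{ji}\le-0.04$. They contribute at most
$$-4.8\cdot0.04^2\cdot0.13+o(1)<-9\cdot10^{-4}.$$
This contradicts (15). ∎

## VI. Conclusions and Open Problems

On a suitable sparse design, the MN-Algorithm is optimal among correlation scores for exact reconstruction when $\theta$ is close to $1$. It is optimal among all linear scores for Subset Select when $\theta\ge1/2$. In these settings, a smaller leading constant requires a different kind of decoder.

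Two questions remain open. The first is whether Theorem 1 holds down to $\theta=(\sqrt{\kappa/2}-1)^2\approx0.574$, where the sparse and dense designs break even. The second is whether it extends to all linear scores. By Lemmas 10 and 11, a counterexample for $\theta\ge\theta_0$ would need linearly many entries that interfere with each other predominantly negatively.

## Appendix

*Proof of Lemma 4.* The definition of $z_0$ gives $H(z_0)=z_0-1=z_0^2/\kappa$. The three properties of $\omega$ follow by substitution. For (2) we consider three ranges.

- For $z\ge4$, the derivative of $h(z)/z^2$ is $(2z-2-z\ln z)/z^3$. The numerator is concave and vanishes at $1$ and at $z_0\in(4.8,5)$. So the ratio increases strictly up to its maximum $1/\kappa$ at $z_0$, and decreases strictly afterwards.
- For $|z|\le4$, put $r=1+z/4$. The function $H(r^2)$ and its derivative vanish at $r=1$, and its second derivative $4\ln r+4$ is increasing. By Taylor's formula with integral remainder, $H(r^2)/(r-1)^2$ is increasing. Thus $h(z)\le z^2h(4)/16$, and $h(4)/16<1/\kappa$.
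- For $z\le-4$, we have $h(z)=1\le z^2/16$. ∎

*Proof of Lemma 7.* Let $\mathcal L_u=d\mu^u/d\mu$. Let $\tau_j$ be the sum of $|u'_j-1|$ over the tilts $u'$ that define $\pi$.

*Size of the likelihood ratio.* First suppose that $u$ forces nothing. The relative entropy at coordinate $j$ is
$$\pi_jH\Big(1+\frac{p(u_j-1)}{\pi_j}\Big)+(1-\pi_j)H\Big(1-\frac{p(u_j-1)}{1-\pi_j}\Big).$$
Since $H(1+t)\le t^2$, the second terms sum to at most $pL^{O(1)}=o(1)$. If $\pi_j\ge p$, convexity bounds the first term by $pH(u_j)$. If $\pi_j<p$, then $\tau_j\ge\epsilon$, and (9) bounds the first term by $O(p(u_j-1)^2\tau_j^2)$. These bounds sum to $o(1)$ by (7) and (8). So the mean of $\ln\mathcal L_u$ under $\mu^u$ is at most $L\langle H(u)\rangle+o(1)$.

Distinguishing $t\le L^6$ from $t>L^6$, we have for all $t\ge0$ that
$$t\ln^2t\le O(\ln L)\,H(t)+L^{-5}(t-1)^2 .$$
Apply this to the likelihood ratio of each coordinate and take expectations under $\mu$. The coordinatewise $\chi^2$-distances sum to $O(L^5)$ by (7) and (9). Thus $\ln\mathcal L_u$ has variance $O(L\ln L)$ under $\mu^u$, and Chebyshev's inequality proves assertion 2. Forcing an anchor $e$ multiplies the bound on $\mathcal L_u$ by at most $1/\pi_e=O(n^\eta)$.

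*Distant pairs.* For distant $u,u'$ that force nothing,
$$\ln\mathbb E_\mu[\mathcal L_u\mathcal L_{u'}]\le\sum_j\frac{p^2(u_j-1)(u'_j-1)}{\pi_j(1-\pi_j)} .$$
By (9), $\frac{p}{\pi_j(1-\pi_j)}=\frac{p}{p_0(1-p_0)}+O(\tau_j)$. By (7), the sum is therefore at most
$$O(p)\,\Big|\sum_j\hat u_j\hat u'_j\Big|+pL^{O(1)}\sum_j|\hat u_j\hat u'_j|\big(|\hat u_j|+|\hat u'_j|+\tau_j\big).$$
Cauchy–Schwarz and (8) bound this by $pL^{O(1)}=o(1)$.

If $u$ forces $e$, the factor at coordinate $e$ becomes $1+p(u'_e-1)/\pi_e$. By (8), this is $1+o(1)$, as is the factor it replaces. Hence $\mathbb E_\mu[\mathcal L_u\mathcal L_{u'}]\le1+o(1)$ for all distant pairs.

*Truncation.* Let $\Theta=n^{1-11\eta/2}$ in case (a) and $\Theta=n^{1-\epsilon/4}$ in case (b). Put $\tilde{\mathcal L}_u=\mathcal L_u\mathbf 1\{\mathcal L_u\le\Theta\}$, and let $\bar{\mathcal L}$ be the average of the $\tilde{\mathcal L}_u$. By the first part, $\mathbb E_\mu\bar{\mathcal L}=1-o(1)$.

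Only a fraction $O(n^{5\eta-1})$ of the pairs is not distant. For every pair,
$$\mathbb E_\mu[\tilde{\mathcal L}_u\tilde{\mathcal L}_{u'}]\le\Theta\,\mathbb E_\mu\sqrt{\mathcal L_u\mathcal L_{u'}}\le\Theta .$$
In case (a), the pairs that are not distant therefore contribute $o(1)$ to $\mathbb E_\mu\bar{\mathcal L}^2$.

In case (b), the diagonal contributes $O(\Theta/n)=o(1)$. Two distinct tilts have, in one order, at least $0.01L/p$ coordinates with $u_j\ge4$ and $u'_j\le2$. At these coordinates $\tau_j=o(1)$, so the two inclusion probabilities are at least $4p$ and at most $9p/4$. Each such coordinate contributes a factor of at most $1-p/8$ to $\mathbb E_\mu\sqrt{\mathcal L_u\mathcal L_{u'}}$. This expectation is thus at most $n^{-1/800}$. Since $5\eta<1/800$, the pairs that are not distant again contribute $o(1)$.

In both cases $\mathbb E_\mu\bar{\mathcal L}^2\le1+o(1)$, so $\bar{\mathcal L}\to1$ in $L^2(\mu)$. The truncation removed mass $o(1)$, which proves assertion 1. ∎
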